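# Structured Estimation with Noisy Designs and No Noise Information: A Threshold at the Ambient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

High dimensional regression with noisy covariates is usually handled by correcting for the noise covariance. Asiaee, Chatterjee and Banerjee noted that no known estimator is consistent without such information, and that no impossibility theorem was available either. We settle this question when the noise is Gaussian with unknown covariance and the design is an unknown, well conditioned linear image of independent non-Gaussian variables. The parameter is identifiable in this model. Nevertheless, with $n\le cp$ samples in dimension $p$, no estimator is consistent, even for a 1-sparse parameter with known support. With $n\ge Cp$ samples, every structure can be estimated at the Gaussian width rate of the noiseless problem. The lower bound rests on a new entropy estimate for randomly rotated product measures. We also give a polynomial time estimator that, under a kurtosis condition, needs only $O(ps\log p)$ samples for $s$-sparse parameters.

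## 1 INTRODUCTION

Whether a regression can be recovered from mismeasured covariates alone is one of the oldest identification problems in statistics. We observe $n$ independent copies of $(\mathbf z,y)$, where

$$y=\langle\beta^*,\mathbf x\rangle+\epsilon,\qquad \mathbf z=\mathbf x+\mathbf w. \tag{1.1}$$

The parameter lies in a known set $\mathcal C\subseteq\mathbb R^p$, such as the sparse vectors, the low rank matrices, or a ball of a norm $R$.

Asiaee, Chatterjee and Banerjee [1] studied (1.1) for general norms and sub-Gaussian designs. Their estimator is consistent when samples of $\mathbf w$ are available. Without them, their error bound contains a term that depends on $\Sigma_{\mathbf w}$ and does not decay with $n$. They left open whether such a term is unavoidable.

For Gaussian designs it is unavoidable for a classical reason: $\beta^*$ is not identifiable. Since Reiersøl [25], however, it has been known that non-Gaussian designs restore identifiability. The substantive question is whether structure makes this identification usable in high dimensions. We study it for the standard anisotropic design

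$$\mathbf x=A\boldsymbol\xi, \tag{1.2}$$

where $A$ is unknown and $\boldsymbol\xi$ has independent non-Gaussian coordinates, called *sources*.

We obtain three results. First, structure does not help when $n\le cp$: every estimator incurs an error of the order of the noise variance $\sigma^2$. Second, noise information becomes unnecessary when $n\ge Cp$: for every $\mathcal C$, the Gaussian width rate of the noiseless problem is attainable. For $s$-sparse parameters, these results determine the minimax $l_2$ error:

$$r^*(n)\asymp\begin{cases}\sigma^2+\sqrt{s\log(ep/s)/n}, & Cs\log(ep/s)\le n\le cp,\\[2pt] \sqrt{s\log(ep/s)/n}, & n\ge Cp.\end{cases} \tag{1.3}$$

Corollary 1 gives the precise conditions. For $s=1$ and $\sigma=1$, a constant factor more data reduces the error from order one to order $\sqrt{\log p/p}$. Third, structure helps computationally. A projected iteration is consistent with far fewer than the $p^2$ samples believed necessary to learn $A$ efficiently.

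After fixing notation, we discuss earlier work in Section 2. Sections 3 and 4 prove the lower and upper bounds. Section 5 gives the polynomial time estimator, and Section 6 concludes.

**NOTATION AND PRELIMINARIES:** We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The standard Gaussian measure is $\gamma$, and $g$ is a standard Gaussian variable or vector. Fix $K\ge2$, $\delta>0$ and $0\le\sigma\le K$.

**Definition 1 (Model class)** The class $\mathcal P$ consists of the models (1.1)–(1.2) in which $\boldsymbol\xi,\mathbf w,\epsilon$ are independent and:

- $A\in\mathbb R^{p\times p}$ has singular values in $[1/K,K]$.
- The $\xi_j$ are independent with mean zero, variance one and $\mathbb Ee^{t\xi_j}\le e^{K^2t^2/2}$. Each has Kolmogorov distance at least $\delta$ from $N(0,1)$.
- $\mathbf w\sim N(0,\Sigma_{\mathbf w})$ with $\|\Sigma_{\mathbf w}\|\le\sigma^2$.
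- $\mathbb E\epsilon=0$, $\mathbb E\epsilon^4\le K^4$, $\beta^*\in\mathcal C$ and $\|\beta^*\|\le1$.

Estimators may be randomized. They do not know $A$, $\Sigma_{\mathbf w}$ or the source laws. Constants $c,C>0$ may change from line to line. They are absolute in Section 3 and depend only on $K,\delta$ elsewhere. The error directions and their width are

$$\mathcal A=\Big\{\tfrac{b-\beta^*}{\|b-\beta^*\|}:b\in\mathcal C\setminus\{\beta^*\}\Big\},\qquad \omega=1+\mathbb E\sup_{u\in\mathcal A}\langle g,u\rangle .$$

We use two known bounds, each combined with the majorizing measure theorem. Let $(\mathbf v_i,r_i)$ be i.i.d., with $\|\langle\mathbf v_i,u\rangle\|_{\psi_2}\le\|u\|$ for all $u$. The scalar $r_i$ may depend on $\mathbf v_i$. Let $\mathcal T$ lie in the ball of radius 2, and let $\bar\omega\ge\max(1,\mathbb E\sup_{\mathcal T}|\langle g,u\rangle|)$. Then, by [22] and [14] respectively,

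$$\mathbb E\sup_{u\in\mathcal T}\Big|\sum_{i\le N}\big(r_i\langle\mathbf v_i,u\rangle-\mathbb E\,r_i\langle\mathbf v_i,u\rangle\big)\Big|\le C\|r_1\|_{L_3}\bar\omega\sqrt N, \tag{1.4}$$

$$\mathbb E\sup_{u\in\mathcal T}\Big|\sum_{i\le N}\big(\langle\mathbf v_i,u\rangle^2-\mathbb E\langle\mathbf v_i,u\rangle^2\big)\Big|\le C(\bar\omega\sqrt N+\bar\omega^2). \tag{1.5}$$

## 2 RELATED WORK

Consistent high dimensional estimators for (1.1) rely on side information, as Table 1 summarizes. The corrected LASSO [20], the conic estimator [4] and CoCoLasso [13] use $\Sigma_{\mathbf w}$ or an estimate of it, and [1] extends the correction to general norms. The matrix uncertainty selector [26] uses only an entrywise noise bound, but its error bound does not vanish. Chen and Caramanis [12] recover the support without noise information for suitable designs, but need more for $l_2$ consistency.

*Table 1: Guarantees for regression with additive covariate noise. Here $\Psi$ is a norm compatibility constant and $\omega(\Omega_R)$ is the Gaussian width of the unit ball of $R$.*

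| Result | Structure | Noise information | Regime | $l_2$ error |
|---|---|---|---|---|
| [4, 13, 20] | sparse | $\Sigma_{\mathbf w}$ | $p\gg n$ allowed | $\sqrt{s\log p/n}$ |
| [1] | any norm | noise samples | $p\gg n$ allowed | $\Psi\omega(\Omega_R)/\sqrt n$ |
| [5] | none | none | $p$ fixed | $n^{-1/2}$ |
| Theorem 2 | even 1-sparse | Gaussianity | $n\le cp$ | at least $c\sigma^2$ |
| Theorem 3 | any set | Gaussianity | $n\ge Cp$ | $\omega/\sqrt n$ |
| Theorem 4 | any convex set | Gaussianity | $n\ge Cp\omega^2$ | $\omega\sqrt{p/n}$ |

A separate literature uses non-Gaussianity in fixed dimension. It begins with Geary [16] and Reiersøl [25] and includes instruments constructed from higher moments [19]. Ben-Moshe [5] characterizes identifiability with several regressors and gives a root-$n$ estimator. These results do not track the dimension.

Model (1.2) is also the model of independent component analysis (ICA). The closest work is that of Auddy and Yuan [2]. For noiseless ICA with nonzero excess kurtosis, they show that learning $A$ takes order $p$ samples, and order $p^2$ samples, up to logarithms, for low degree algorithms. Their statistical lower bound concerns entire columns of $A$. It does not exclude estimating one regression coefficient from far fewer samples, which is what we rule out. Bubeck and Ganguly [9] prove entropic universality of Gram matrices with log-concave entries when $n^3\ll p$, up to logarithms. We need control up to $n\asymp p$.

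Our proofs borrow several ideas. Bounding a function through its Hessian and its average gradient is second order concentration [7, 8]. Hessians of log characteristic functions were used for ICA in [17, 27], and the contracted fourth cumulant in [3, 10]. Our selection rule follows Birgé [6], and our analysis of the projected iteration follows [23].

## 3 INACHIEVABILITY BELOW THE DIMENSION

Let $\zeta$ be symmetric with variance one and $|\zeta|\le M$. Put $\lambda_0=1/(4000M^2)$, and for $0<\lambda\le2\lambda_0$ let

$$\eta=\sqrt\lambda\,\zeta+\sqrt{1-\lambda}\,g,$$

with $g$ independent of $\zeta$. Let $\boldsymbol\eta_1,\dots,\boldsymbol\eta_n\in\mathbb R^p$ have i.i.d. entries with this law. Let $U_\lambda\in\mathbb R^{n\times p}$ have rows $O\boldsymbol\eta_i$, where one independent Haar matrix $O\in SO(p)$ is shared by all rows.

Given $O$, the relative entropy of $U_\lambda$ with respect to $\gamma$ is of order $np$. We show that hiding $O$ reduces it to $O(n)$.

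Let $\rho$ be the density of $\eta$ with respect to $\gamma$, and let $L(x)=\prod_j\rho(x_j)$. Differentiating the Gaussian convolution gives

$$(\log\rho)''(x)=-\frac{\lambda}{1-\lambda}+\frac{\lambda\operatorname{Var}(\zeta\mid\eta=x)}{(1-\lambda)^2}\in\Big[-\frac14,\frac14\Big]. \tag{3.6}$$

Since $\rho$ is even, $L(x)\le L(0)e^{\|x\|^2/8}$. Thus $L\in L^2(\gamma)$, and the differentiations under the integral below are justified. Define the *overlap*

$$J(O)=\int L(x)L(Ox)\,d\gamma(x).$$

Squaring the density of $U_\lambda$ and integrating gives

$$1+\chi^2(U_\lambda\|\gamma)=\mathbb E\,J(O)^n. \tag{3.7}$$

Gradients on $SO(p)$ refer to the Frobenius metric. Lemmas 1 and 2 assume $p\ge3$.

### 3.1 AVERAGE GRADIENT OF THE OVERLAP

**Lemma 1** *We have $1\le\mathbb EJ\le2$ and $\mathbb E\|\nabla J\|^2\le C$.*

*Proof.* **Harmonic decomposition.** The map $f\mapsto\int f(x)e^{\langle t,x\rangle-\|t\|^2/2}d\gamma(x)$ sends the Hermite polynomial $\mathrm{He}_\nu$ to $t^\nu$. It commutes with rotations, and it is an isometry when the monomials are taken orthogonal with $\|t^\nu\|^2=\nu!$. It sends $L$ to $\Phi(\sqrt\lambda\,t)$, where

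$$\Phi(t)=\prod_{j=1}^p\sum_{l\ge0}\frac{c_lt_j^l}{l!},\qquad c_l=\mathbb E\,\mathrm{He}_l(\zeta).$$

Here $c_0=1$, $c_2=0$, and $c_l=0$ for odd $l$. From $\mathrm{He}_l(x)=\mathbb E(x+ig)^l$ we get

$$|c_l|\le(M+\sqrt l)^l\le(4M)^l\sqrt{l!}.$$

The polynomials decompose orthogonally into the rotation invariant spaces $\|t\|^{2m}\mathcal H_k$, where $\mathcal H_k$ consists of the homogeneous harmonic polynomials of degree $k$. Let $L_{k,m}$ be the corresponding components of $L$. They vanish for odd $k$.

Multiplication by $\|t\|^2$ is adjoint to the Laplacian $\Delta$. For $q\in\mathcal H_k$,

$$\Delta^m(\|t\|^{2m}q)=N_{k,m}\,q,\qquad N_{k,m}=4^mm!\,(k+p/2)_m,$$

where $(\cdot)_m$ is the rising factorial. So $\|t\|^{2m}q$ has norm $\sqrt{N_{k,m}}\|q\|$. Writing $\Phi_d$ for the degree $d$ part of $\Phi$, adjointness and Cauchy–Schwarz give

$$\|L_{k,m}\|^2\le\lambda^{k+2m}\,\frac{\|\Delta^m\Phi_{k+2m}\|^2}{4^mm!\,(p/2)_m}. \tag{3.8}$$

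**Size of the components.** The heat operator preserves the product form:

$$e^{\theta\Delta/2}\Phi=\prod_j\sum_l\frac{a_l(\theta)t_j^l}{l!},\qquad a_l(\theta)=\sum_{m\ge0}\frac{c_{l+2m}\theta^m}{2^mm!}.$$

Put $\Lambda=98M^2$. Take $r,u\in(0,1]$ and complex $\theta$ with $|\theta|\le r/\Lambda$. Since $(l+2m)!\le3^{l+2m}l!\,(m!)^2$, the $m$-th term of $a_l$ has modulus at most $(7M)^l\sqrt{l!}\,(r/2)^m$. Using the vanishing coefficients,

$$\sum_l\frac{|a_l(\theta)|^2}{l!}\Big(\frac u\Lambda\Big)^l\le\Big(1+\frac{r^2}2\Big)^2+\frac{r^2u^2}4+4\sum_{l\ge4}\Big(\frac u2\Big)^l\le e^{2r^2+u^4}.$$

The degree $k$ part of $e^{\theta\Delta/2}\Phi$ therefore has squared norm at most $(\Lambda/u)^ke^{p(2r^2+u^4)}$. Its coefficient of $\theta^m$ is $\Delta^m\Phi_{k+2m}/(2^mm!)$. Cauchy's estimate and (3.8) yield

$$\|L_{k,m}\|^2\le(\lambda\Lambda)^{k+2m}\frac{m!}{(p/2)_m}\,r^{-2m}u^{-k}e^{p(2r^2+u^4)}.$$

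Choose $r^2=\min(1,m/p)$ and $u^4=\min(1,k/p)$, taking limits if $m$ or $k$ is zero. Then $m!/(p/2)_m\le2^mr^{2m}$. As $\sqrt2e\lambda\Lambda\le1/4$, we obtain

$$b_k:=\sum_m\|L_{k,m}\|^2\le\sum_m4^{-k-2m}\max(1,p/k)^{k/4}\le2\cdot4^{-k}\max(1,p/k)^{k/4},$$

where the last factor is 1 for $k=0$.

**Passing to the group.** Write $J=\sum_kJ_k$ with $J_k(O)=\sum_m\langle L_{k,m},L_{k,m}\circ O\rangle$. Each summand is a matrix coefficient of the irreducible representation $\mathcal H_k$. Hence $J_k$ is an eigenfunction of the Laplacian of $SO(p)$ with eigenvalue $-k(k+p-2)/2$. In particular $\mathbb EJ=b_0\in[1,2]$.

Schur orthogonality and the triangle inequality give $\mathbb EJ_k^2\le b_k^2/\dim\mathcal H_k$. For $k\ge2$,

$$\dim\mathcal H_k\ge\binom{p+k-2}{k}\ge\max(1,p/k)^k,$$

so $\mathbb EJ_k^2\le4\cdot16^{-k}\min(1,k/p)^{k/2}\le4\cdot16^{-k}k/p$. Since $J_1=0$,

$$\mathbb E\|\nabla J\|^2\le\sum_{k\ge2}2\cdot16^{-k}\,\frac{k^2(k+p)}p\le C.\qquad∎$$

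### 3.2 ENTROPY OF A ROTATED SAMPLE

**Lemma 2** *The function $G=\|\nabla\log J\|$ is 1-Lipschitz on $SO(p)$ in the geodesic distance.*

*Proof.* Let $\mu_O$ be the probability measure proportional to $L(x)L(Ox)d\gamma(x)$. It is even and, by (3.6), $\frac12$-strongly log-concave. Thus $\operatorname{Var}_{\mu_O}f\le2\mathbb E_{\mu_O}\|\nabla f\|^2$.

Let $v:\mathbb R^p\to\mathbb R^p$ be odd and $\frac14$-Lipschitz. Both $x$ and $v(x)$ are centered under $\mu_O$. The variance inequality gives $\mathbb E\,xx^T\preceq2I$ and $\mathbb E\,vv^T\preceq I/8$. Applying it again, for any matrix $V$,

$$\operatorname{Var}_{\mu_O}\big(v(x)^TVx\big)\le2\,\mathbb E\Big(\tfrac14\|Vx\|+\|V^Tv(x)\|\Big)^2\le\|V\|_F^2. \tag{3.9}$$

Take $v=\nabla\log L$. For antisymmetric $V$, let $D_V$ denote differentiation along $Oe^{tV}$ at $t=0$. A change of variables gives $J(Oe^{tV})=\int L(e^{-tV}x)L(Ox)d\gamma$. Hence $D_V\log J=-\mathbb E_{\mu_O}[v(x)^TVx]$, and

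$$D_{V'}D_V\log J=-\operatorname{Cov}_{\mu_O}\big(v(x)^TVx,\ (O^Tv(Ox))^TV'x\big).$$

By (3.9), this is at most $\|V\|_F\|V'\|_F$ in absolute value. So $G=\sup_{\|V\|_F=1}D_V\log J$ is a supremum of 1-Lipschitz functions. ∎

**Theorem 1 (Entropy bound)** *If $\lambda\le2\lambda_0$ and $1\le n\le(p-2)/16$, then*

$$\mathrm{KL}(U_\lambda\|\gamma)\le\log\big(1+\chi^2(U_\lambda\|\gamma)\big)\le Cn.$$

*Proof.* The first inequality is Jensen's. Haar measure satisfies the log-Sobolev inequality $\operatorname{Ent}f^2\le2a\,\mathbb E\|\nabla f\|^2$ with $a=4/(p-2)$ [21]. We use three of its standard consequences, the last from [8]:

- $\operatorname{Var}f\le a\,\mathbb E\|\nabla f\|^2$.
- $\mathbb Ee^{t(f-\mathbb Ef)^2}\le(1-2at)^{-1/2}$ for 1-Lipschitz $f$ and $0\le 2at<1$.
- $\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{a\|\nabla f\|^2}$.

Since $JG=\|\nabla J\|$, Lemmas 1 and 2 give

$$\mathbb EG\le\mathbb EJ\,\mathbb EG=\mathbb E\|\nabla J\|-\operatorname{Cov}(J,G)\le(1+a)\big(\mathbb E\|\nabla J\|^2\big)^{1/2}\le C.$$

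Apply the third consequence to $f=n\log J$. Using $\mathbb E\log J\le\log2$ and $an\le1/4$,

$$\mathbb EJ^n\le2^n\,\mathbb Ee^{an^2G^2}\le2^ne^{2an^2(\mathbb EG)^2}(1-4a^2n^2)^{-1/2}\le e^{Cn}.$$

The claim follows from (3.7). ∎

The whole matrix need not be close to Gaussian in total variation, because its row norms reveal the kurtosis of $\eta$. The next lemma shows that any two columns can nevertheless be replaced by Gaussian ones.

**Lemma 3 (Replacing two directions)** *Let $E\subset\mathbb R^p$ be a fixed subspace of dimension at most 2. Obtain $\tilde U$ from $U=U_{\lambda_0}$ by replacing the projection of each row on $E$ with a fresh standard Gaussian vector in $E$. Then $\mathrm{TV}(U,\tilde U)\le C\sqrt{n/p}$.*

*Proof.* We may assume $n\le(p-2)/16$, as the claim is otherwise trivial. Let $f$ be the density of $U$ with respect to $\gamma$, and let $\mathcal I=\mathbb E\|\nabla\log f(U)\|_F^2$ be the relative Fisher information.

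The law of $U$ is that of $U_{2\lambda_0}$ after Ornstein–Uhlenbeck time $(\log2)/2$. Along this flow, the relative Fisher information is nonincreasing and equals the rate of decrease of relative entropy. Theorem 1 therefore gives

$$\mathcal I\le3\,\mathrm{KL}(U_{2\lambda_0}\|\gamma)\le Cn.$$

By rotation invariance, we may take $E$ to be a coordinate subspace, and every column contributes $\mathcal I/p$ to $\mathcal I$. Apply the Gaussian log-Sobolev inequality to the columns in $E$, conditionally on the others. This gives $\mathrm{KL}(U\|\tilde U)\le\frac12\cdot2\mathcal I/p$. Pinsker's inequality finishes the proof. ∎

### 3.3 INDISTINGUISHABLE MODELS

**Theorem 2 (Inachievability)** *Consider either of the following settings.*

*(a) (Every noise level.) The sources are i.i.d. copies of $\sqrt{\lambda_0}\zeta+\sqrt{1-\lambda_0}g$. Let $0<\sigma\le1$, $0<\|\beta_0\|\le1$ and $\beta_1=\beta_0/(1+\sigma^2)$. The noise satisfies $\|\Sigma_{\mathbf w}\|\le\sigma^2$ and $\operatorname{Var}\epsilon\le2$.*

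*(b) (Every bounded symmetric source.) The sources are i.i.d. copies of $\zeta$, and $\beta_0,\beta_1$ are any orthonormal vectors. The noise satisfies $\|\Sigma_{\mathbf w}\|\le8/\lambda_0$ and $\operatorname{Var}\epsilon\le8/\lambda_0$.*

*For $i=0,1$ there is a prior on such models, with $\beta^*=\beta_i$, Gaussian $\mathbf w$ and $\epsilon$, and singular values of $A$ in $[1/2,2]$, such that the two laws of the $n$ observations are within $C\sqrt{n/p}$ in total variation. Consequently, for every estimator, one of these models satisfies*

$$\mathbb P\Big(\|\hat\beta-\beta^*\|\ge\tfrac12\|\beta_0-\beta_1\|\Big)\ge\frac12-C\sqrt{\frac np}. \tag{3.10}$$

*Proof.* Let $E=\operatorname{span}(\beta_0,\beta_1)$. Under hypothesis $i$, take $A=S_i^{1/2}O$ with $O$ Haar, where $S_i$ is the identity on $E^\perp$.

In (a), let $e=\beta_0/\|\beta_0\|$ and choose

$$\begin{aligned}
i=0:&\quad S_0=I, &&\Sigma_{\mathbf w}=\sigma^2ee^T, &&\operatorname{Var}\epsilon=1,\\
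i=1:&\quad S_1=I+\sigma^2ee^T, &&\Sigma_{\mathbf w}=0, &&\operatorname{Var}\epsilon=1+\tfrac{\sigma^2}{1+\sigma^2}\|\beta_0\|^2.
\end{aligned}$$

In (b), use the basis $(\beta_0,\beta_1)$ of $E$, put $v=8/\lambda_0$, and choose

$$S_0|_E=\begin{pmatrix}1&1\\1&2\end{pmatrix},\quad S_1|_E=\begin{pmatrix}2&1\\1&1\end{pmatrix},\quad\Sigma_{\mathbf w}=vI-S_i,\quad\operatorname{Var}\epsilon=v-1.$$

In both settings, the covariance $\Sigma$ of $(\mathbf z,y)$ is the same under the two hypotheses.

Let $F_i$ be the $(p+1)\times p$ matrix that sends $u$ to $(S_i^{1/2}u,\langle\beta_i,S_i^{1/2}u\rangle)$. Put $B_i=F_i$ in (a) and $B_i=\lambda_0^{-1/2}F_i$ in (b). Then $\Sigma-B_iB_i^T\succeq0$. In (a), this matrix is the covariance of $(\mathbf w,\epsilon)$. In (b), it follows from $\Sigma\succeq(v-\sqrt2)I$ and $\|F_i\|^2\le6$.

Under hypothesis $i$, the observations can be generated from the rows $\mathbf u$ of $U_{\lambda_0}$ as

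$$B_i\mathbf u+N(0,\Sigma-B_iB_i^T),$$

with independent Gaussian terms. In (b), this holds because the Gaussian part of $\mathbf u$ supplies the remaining noise covariance.

Now replace $U$ by $\tilde U$. By Lemma 3, each law changes by at most $C\sqrt{n/p}$. Let $\Pi$ be the projection onto $E^\perp$. The matrix $B=B_i\Pi$ does not depend on $i$, and the observations become $B\mathbf u+N(0,\Sigma-BB^T)$ under both hypotheses. This proves the total variation bound. Le Cam's two-point argument gives (3.10). ∎

**Remark 1:** In (a), take $\beta_0=e_1$. An error of $\sigma^2/4$ is unavoidable although the support and the source law are known. Since hypothesis 1 has $\mathbf w=0$, one cannot even detect that the design is noisy when $n=o(p)$.

**Remark 2:** In (b), take Rademacher sources, $\beta_0=e_1$ and $\beta_1=e_2$. For $n=o(p)$, no feature selection procedure identifies the single relevant feature asymptotically better than a coin flip.

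## 4 CONSISTENCY WITHOUT NOISE INFORMATION

We construct instruments from $\mathbf z$ itself and use them to form an affine score $m(b)$. The following rule turns a score into an estimator for any set $\mathcal C$.

Say that $b'$ *beats* $b$ if $\langle b'-b,\,m(\tfrac{b+b'}2)\rangle\ge0$. Let $\operatorname{rad}(b)$ be the supremum of $\|b'-b\|$ over all $b'\in\mathcal C$ that beat $b$. Choose $\hat\beta\in\mathcal C$ to minimize $\operatorname{rad}$ up to $n^{-1/2}$.

**Lemma 4 (Deterministic error bound)** *Suppose $m(b)=m(\beta^*)-Q(b-\beta^*)$. If $u^TQu\ge\kappa>0$ and $|\langle u,m(\beta^*)\rangle|\le t$ for all $u\in\mathcal A$, then $\|\hat\beta-\beta^*\|\le2t/\kappa+n^{-1/2}$.*

*Proof.* If $b$ beats $\beta^*$, then $0\le t\|b-\beta^*\|-\kappa\|b-\beta^*\|^2/2$. So $\operatorname{rad}(\beta^*)\le2t/\kappa$. One of $\hat\beta,\beta^*$ beats the other, so their distance is at most the larger of their two radii. ∎

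We first add independent $N(0,CI)$ noise to each $\mathbf z_i$ and absorb it into $\mathbf w$. The reason is that, for a sufficiently large $t=t(K)$, the law of $\xi_j+\sqrt t\,g$ satisfies a log-Sobolev inequality with a constant depending only on $K$ [11]. The added noise ensures $\Sigma_{\mathbf w}\succeq tAA^T$, so $\mathbf z$ is distributed as $A(\boldsymbol\xi+\sqrt t\,g)$ plus an independent Gaussian vector. Tensorization and Herbst's argument give

$$\|f(\mathbf z)-\mathbb Ef(\mathbf z)\|_{\psi_2}\le C\quad\text{for every 1-Lipschitz }f. \tag{4.11}$$

The residual $r=y-\langle\beta^*,\mathbf z\rangle=\epsilon-\langle\beta^*,\mathbf w\rangle$ satisfies $\|r\|_{L_4}\le C$. We split the sample into four blocks of size $N=\lfloor n/4\rfloor$.

### 4.1 APPROXIMATE UNMIXING

Let $\varphi_k$ be the characteristic function of $\xi_k$. On $[-1,1]$ we have $|\varphi_k|\ge1/2$, and we define

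$$h_k(\theta)=\varphi_k'(\theta)/\varphi_k(\theta)+\theta.$$

Then $h_k(0)=h_k'(0)=0$, $|h_k''|\le C$ and $|h_k(-\theta)|=|h_k(\theta)|$. Moreover, for each $\theta_0\in(0,1]$,

$$\sup_{0\le\theta\le\theta_0}|h_k(\theta)|\ge c(\theta_0,K,\delta)>0. \tag{4.12}$$

Indeed, otherwise a sequence of admissible laws would converge weakly to a sub-Gaussian law with characteristic function $e^{-\theta^2/2}$ on $[0,\theta_0]$. By analyticity, this limit is $N(0,1)$. The Kolmogorov distances would then tend to zero, contrary to Definition 1.

Let $\varphi$ be the characteristic function of $\mathbf z$. Consider all laws of $\hat A\hat{\boldsymbol\xi}+\hat{\mathbf w}$ allowed by Definition 1, with the enlarged noise bound. Choose one whose characteristic function $\hat\varphi$ is closest, up to $N^{-1/2}$, to the empirical characteristic function of block 1 in the supremum norm on the unit ball. Put $T=\hat A^{-1}A$ and $\alpha=(p/n)^{1/6}$.

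**Lemma 5** *If $n\ge Cp$, then with probability at least $0.99$ the true sources can be relabeled so that, for all $k$,*

$$|T_{kk}|\ge\frac1{2K^2},\qquad\sum_{j\ne k}T_{jk}^2\le C\alpha^2.$$

*Proof.* By symmetrization and contraction, the expected supremum error of the empirical characteristic function on the unit ball is at most $C\sqrt{p/N}$. Thus, with probability at least $0.99$, $|\hat\varphi-\varphi|\le C\alpha^3$ there.

Both functions have directional derivatives of orders one to three bounded by $C$. Finite differences with step $\alpha$ show that their gradients and Hessians differ in norm by at most $C\alpha$ on the ball of radius $1/2$. Fix a small constant $r_0\le1/K$ such that $|\varphi|,|\hat\varphi|\ge1/2$ on the ball of radius $r_0$. On this ball,

$$\|\nabla^2\log\varphi-\nabla^2\log\hat\varphi\|\le C\alpha.$$

If $a_k$ are the columns of $A$, then

$$\nabla^2\log\varphi(t)-\nabla^2\log\varphi(0)=A\operatorname{diag}\big(h_k'(\langle a_k,t\rangle)\big)A^T, \tag{4.13}$$

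because the Gaussian contribution cancels. The same identity holds for the fitted law.

Let $b_j=\hat A^{-T}e_j$ and $\theta_0=r_0/K$. By (4.12), some $\theta\in[0,\theta_0]$ has $|\hat h_j'(\theta)|\ge c$. At $t=\theta b_j$, the fitted version of (4.13) equals $\hat h_j'(\theta)\hat a_j\hat a_j^T$. Multiply both versions by $A^{-1}$ on the left and $A^{-T}$ on the right. For $v=T^{-1}e_j$, this shows that $\|vv^T-D\|\le C\alpha$ for some diagonal matrix $D$.

We have $K^{-2}\le\|v\|\le K^2$. Let $k=\pi(j)$ index the entry of $D$ of largest modulus. Then

$$v_k^2\ge\|D\|-C\alpha\ge\|v\|^2-2C\alpha.$$

The off-diagonal entries of column $k$ give $|v_k|\,\|v-v_ke_k\|\le C\alpha$. So $\|v-v_ke_k\|\le C\alpha$, and applying $T$ gives

$$\|Te_{\pi(j)}-e_j/v_k\|\le C\alpha.$$

For small $\alpha$, one column of $T$ cannot satisfy this for two different $j$. Hence $\pi$ is a permutation, and relabeling proves the lemma. ∎

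### 4.2 INSTRUMENTS

Lemma 5 only controls $T$ column by column, so $T$ may be far from diagonal in operator norm. Our instruments depend quadratically on the off-diagonal entries, which makes this control sufficient.

Let $\Theta=\{\theta_0l/q:1\le l\le q\}$ for a large constant $q$. For $j\le p$ and $\theta\in\Theta$, set

$$\psi_{j,\theta}(z)=e^{i\theta\langle b_j,z\rangle}-\varphi(\theta b_j)\big(1+i\theta\langle b_j,z\rangle\big). \tag{4.14}$$

Collect the real and imaginary parts in $\psi(z)\in\mathbb R^{2qp}$. Expectations below are conditional on the blocks already used.

**Lemma 6** *We have $\mathbb E\psi(\mathbf z)=0$ and $\mathbb E[\psi(\mathbf z)r]=0$. On the event of Lemma 5, if $n\ge Cp$, the matrix $\Gamma=\mathbb E[\psi(\mathbf z)\mathbf z^T]$ has smallest singular value at least $c$.*

*Proof.* By construction, $\mathbb E\psi=0$ and $\mathbb E\nabla\psi=0$. Gaussian integration by parts gives $\mathbb E[\psi\mathbf w^T]=\mathbb E[\nabla\psi]\Sigma_{\mathbf w}=0$. Hence $\mathbb E[\psi r]=0$ and $\Gamma=\mathbb E[\psi\boldsymbol\xi^T]A^T$. Independence of the sources gives

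$$\mathbb E[\psi_{j,\theta}(\mathbf z)\xi_k]=-i\,\varphi(\theta b_j)\,h_k(\theta T_{jk}).$$

For fixed $\theta$, this $p\times p$ matrix has entries bounded by $CT_{jk}^2$. Its off-diagonal part has absolute column sums at most $C\alpha^2$, by Lemma 5. Its absolute row sums are at most $C$, since $\|T\|\le K^2$. By Schur's test, the off-diagonal part has norm at most $C\alpha$.

On the diagonal, $|\varphi(\theta b_j)|\ge1/2$ and $|T_{jj}|\ge1/(2K^2)$. By (4.12) and the Lipschitz continuity of $h_j$, a large constant $q$ ensures that each $j$ has some $\theta\in\Theta$ with $|h_j(\theta T_{jj})|\ge c$. The stacked diagonal parts thus have smallest singular value at least $c$. The stacked off-diagonal parts have norm at most $C\sqrt q\,\alpha\le c/2$. Finally, $A$ is well conditioned. ∎

### 4.3 ERROR BOUND

Define $\hat\psi$ by replacing $\varphi(\theta b_j)$ in (4.14) with its empirical value on block 2. Let $\hat\Gamma_3$ and $\hat\Gamma_4$ be the averages of $\hat\psi(\mathbf z_i)\mathbf z_i^T$ over blocks 3 and 4. Let $P$ be the pseudoinverse of $\hat\Gamma_3$. Our estimator applies the rule of Lemma 4 to

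$$m(b)=\frac1N\sum_{i\in\text{block }4}P\hat\psi(\mathbf z_i)\big(y_i-\langle\mathbf z_i,b\rangle\big).$$

It depends only on the data and on $\mathcal C,K,\delta$.

**Theorem 3 (Noiseless rate)** *For every set $\mathcal C$ and every model in $\mathcal P$, if $n\ge Cp$, then with probability at least $0.9$,*

$$\|\hat\beta-\beta^*\|\le C\,\frac{\omega}{\sqrt n}. \tag{4.15}$$

*Proof.* Work on the event of Lemma 5. Let $d_{j,\theta}$ be the error in the estimate of $\varphi(\theta b_j)$, so that $\mathbb E|d_{j,\theta}|^2\le1/N$. Given block 2, Lemma 6 and $\mathbb E[\mathbf zr]=-\Sigma_{\mathbf w}\beta^*$ give

$$\mathbb E[\hat\psi_{j,\theta}(\mathbf z)r]=i\theta\,d_{j,\theta}\langle b_j,\Sigma_{\mathbf w}\beta^*\rangle.$$

Also $\sum_j\langle b_j,\Sigma_{\mathbf w}\beta^*\rangle^2=\|\hat A^{-1}\Sigma_{\mathbf w}\beta^*\|^2\le C$. By Markov's inequality, with probability at least $0.98$,

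$$\|d\|\le C\sqrt{p/n},\qquad\|\mathbb E[\hat\psi r]\|\le C/\sqrt n. \tag{4.16}$$

The map $\hat\psi$ is $C$-Lipschitz and $\|\mathbb E\hat\psi\|=\|d\|$. By (4.11), $\hat\psi(\mathbf z)$ is a sub-Gaussian vector with norm at most $C$. Moreover, $\|\mathbb E[\hat\psi\mathbf z^T]-\Gamma\|\le C\|d\|$.

Apply (1.5) and polarization to $(\hat\psi(\mathbf z),\mathbf z)$, with $\mathcal T$ a ball. With probability at least $0.98$, both $\hat\Gamma_3$ and $\hat\Gamma_4$ are within $C\sqrt{p/n}$ of $\Gamma$. For $n\ge Cp$, Lemma 6 then gives $\|P\|\le C$, and $Q=P\hat\Gamma_4$ satisfies $\|Q-I\|\le1/2$.

Finally, condition on blocks 1–3 and apply (1.4) to $P\hat\psi(\mathbf z_i)$. Together with (4.16), this gives $\sup_{u\in\mathcal A}|\langle u,m(\beta^*)\rangle|\le C\omega/\sqrt n$ with probability at least $0.99$. Lemma 4 with $\kappa=1/2$ completes the proof. ∎

**Remark 3:** For $\mathcal C=\{b:R(b)\le R(\beta^*)\}$ and $\Psi=\sup_{u\in\mathcal A}R(u)$, we have $\omega\le C\Psi\omega(\Omega_R)$. Thus, for $n\ge Cp$, (4.15) is at least as good, up to constants, as the bound that [1] obtains with $n$ additional noise samples.

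**Corollary 1 (Minimax rate)** *There is an absolute $\delta_0>0$ such that the following holds for $K\ge2$, $\delta\le\delta_0$ and $0<\sigma\le1$. Let $\mathcal C$ be the set of $s$-sparse vectors. Let $r^*(n)$ be the infimum of the error radii achievable with probability $0.9$ uniformly over $\mathcal P$. Then (1.3) holds.*

*Proof.* Here $\omega^2\le Cs\log(ep/s)$, so Theorem 3 gives the upper bound for $n\ge Cp$.

For $n\ge Cs\log(ep/s)$, use the uncorrected score $m(b)=\frac1n\sum_i\mathbf z_i(y_i-\langle\mathbf z_i,b\rangle)$ on the original data. Its mean at $\beta^*$ is $-\Sigma_{\mathbf w}\beta^*$. By (1.4) and (1.5), with probability at least $0.9$, Lemma 4 applies with $\kappa=c$ and $t=\sigma^2+C\omega/\sqrt n$.

For $n\le cp$, the lower bound $\sigma^2/4$ is Theorem 2(a) with Rademacher $\zeta$ and $\beta_0=e_1$. We take $\delta_0$ to be the Kolmogorov distance of the resulting source from $N(0,1)$.

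The lower bound $c\sqrt{s\log(ep/s)/n}$ already holds for $A=I$, $\mathbf w=0$ and $\epsilon\sim N(0,1)$. There the relative entropy between two parameters is $n\|\beta-\beta'\|^2/2$, and the usual sparse packing and Fano argument applies [24]. ∎

**Remark 4:** The lower bound applies to the larger sub-Gaussian noise model of [1]. The upper bound cannot extend to that model. For independent Rademacher $\xi_1,\xi_2,\xi_3$, let

$$\mathbf z=\xi_1e_1+\xi_2e_2+\xi_3(e_1+e_2),\qquad y=\xi_1/2+\epsilon.$$

Treating the third term of $\mathbf z$ as noise gives $\beta^*=e_1/2$. Treating the second as noise gives $\beta^*=(e_1-e_2)/2$. No sample size separates these models.

## 5 A POLYNOMIAL TIME ESTIMATOR

The fitting step of Section 4.1 is not computationally efficient. We now avoid learning $A$. Assume that $\kappa_j=\mathbb E\xi_j^4-3\ge\delta$ for all $j$. If instead all $\kappa_j\le-\delta$, change the sign of the instrument below.

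Group the original data into $N=\lfloor n/2\rfloor$ pairs $(\mathbf z_i,y_i),(\mathbf z_i',y_i')$, and set

$$\psi_i=(\|\mathbf z_i\|^2-\|\mathbf z_i'\|^2)\mathbf z_i-2\langle\mathbf z_i,\mathbf z_i'\rangle\mathbf z_i',\qquad m(b)=\frac1N\sum_i\psi_i\big(y_i-\langle\mathbf z_i,b\rangle\big).$$

For a closed convex $\mathcal C$ with projection $\Pi_{\mathcal C}$ and a small constant step $\mu$, iterate

$$\beta^{(0)}=\Pi_{\mathcal C}(0),\qquad\beta^{(t+1)}=\Pi_{\mathcal C}\big(\beta^{(t)}+\mu\,m(\beta^{(t)})\big). \tag{5.17}$$

Each step takes $O(np)$ operations and one projection.

**Theorem 4** *Under these assumptions, if $n\ge Cp\omega^2$, then with probability at least $0.9$, for all $t$,*

$$\|\beta^{(t)}-\beta^*\|\le(1-c)^t+C\omega\sqrt{p/n}.$$

*Proof.* For any linear function $v$ of $(\mathbf z,y)$, expanding the fourth cumulant gives $\mathbb E[\psi v]=\sum_k\operatorname{cum}(\mathbf z,v,z_k,z_k)$. Only the sources contribute, since $\mathbf w$ is Gaussian and $\epsilon$ is independent of $\mathbf z$. Therefore $\mathbb E[\psi r]=0$, and

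$$Q:=\mathbb E[\psi\mathbf z^T]=A\operatorname{diag}(\kappa_j\|a_j\|^2)A^T$$

has spectrum in $[c,C]$. Let $\hat Q=\frac1N\sum_i\psi_i\mathbf z_i^T$. We claim that

$$\mathbb E\sup_{u\in\mathcal A}|\langle u,m(\beta^*)\rangle|+\mathbb E\sup_{u,v\in\mathcal A}|u^T(\hat Q-Q)v|\le C\omega\sqrt{p/n}. \tag{5.18}$$

By the Hanson–Wright inequality [18], $\|\mathbf z\|^2-\|\mathbf z'\|^2$ and $\langle\mathbf z,\mathbf z'\rangle$ have subexponential norm at most $C\sqrt p$. Their products with $r$ have $L_3$ norm at most $C\sqrt p$. So (1.4) bounds the first term.

For the second term, let $X=(\mathbf z,\mathbf z')$. Polarize, divide the two scalar weights by $\sqrt p$, and split them into positive and negative parts. It then suffices to prove

$$\mathbb E\sup_{u\in\mathcal T}\Big|\sum_i\big(\tau_i\langle X_i,u\rangle^2-\mathbb E\,\tau\langle X,u\rangle^2\big)\Big|\le C\omega\sqrt N, \tag{5.19}$$

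where $\tau\ge0$, $\mathbb P(\tau\ge l)\le2e^{-cl}$, and $\mathcal T$ is as in (1.5) with $\bar\omega=C\omega$.

For integers $l\ge0$, let $p_l=\mathbb P(l\le\tau<l+1)$, and let $N_l$ count the samples in this layer. Conditionally on the layer, $\sqrt\tau X$ has squared sub-Gaussian norm at most $V_l=C(l+1)\log(e/p_l)$. Apply (1.5) conditionally on which samples lie in the layer. The contribution of the layer to (5.19) is at most

$$CV_l\,\mathbb E\big[\omega\sqrt{N_l}+\omega^2\mathbf 1_{N_l>0}+|N_l-Np_l|\big]\le CV_l\big[\omega\sqrt{Np_l}+\omega^2(Np_l)^{1/4}\big].$$

We have $\sum_lV_lp_l^{1/4}\le C$. Also $\omega\le2\sqrt p$, so $\omega^4\le4p\omega^2\le CN$. Summing over $l$ proves (5.19), and hence (5.18).

By Markov's inequality, both suprema in (5.18) are at most $C\omega\sqrt{p/n}$ with probability at least $0.9$. Put $d_t=\beta^{(t)}-\beta^*$. The projection inequality gives

$$\|d_{t+1}\|^2\le\big\langle d_{t+1},\,(I-\mu\hat Q)d_t+\mu\,m(\beta^*)\big\rangle.$$

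Both $d_t$ and $d_{t+1}$ lie in the cone generated by $\mathcal A$. Thus

$$\|d_{t+1}\|\le\big(1-\mu c+\mu C\omega\sqrt{p/n}\big)\|d_t\|+\mu C\omega\sqrt{p/n}.$$

For $n\ge Cp\omega^2$ this is a contraction. Since $\|d_0\|\le1$, the theorem follows. ∎

**Remark 5:** For an $s$-sparse $\beta^*$ and the $l_1$ ball of radius $\|\beta^*\|_1$, we have $\omega^2\le Cs\log(ep/s)$ [15]. The iteration is then consistent once $n\gg ps\log(ep/s)$. For bounded $s$, this is within a logarithmic factor of the lower bound of Theorem 2.

## 6 CONCLUSION

For non-Gaussian linear designs with Gaussian noise of unknown covariance, the need for noise information is governed by the ambient dimension. Below $cp$ samples, an irreducible error of the kind found in [1] is unavoidable, and the uncorrected estimator is minimax rate optimal for sparse parameters. Above $Cp$ samples, that error disappears and the noiseless Gaussian width rate holds for every structure.

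Three questions remain open. We have not located the transition within $[cp,Cp]$. Our lower bound covers every noise level for one family of sources, and every bounded symmetric source at large noise, but not every source at every noise level. We also do not know whether a polynomial time estimator can avoid the factor $\sqrt p$ in Theorem 4 when $p\ll n\ll p^2$.
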